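\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\JIC}{\mathrm{JIC}}
\newcommand{\mM}{\mathcal M}

\title{A Short Proof of Selection Consistency in High-dimensional Generalized Latent Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized latent factor models describe binary, count and continuous responses through a low-rank matrix of natural parameters. Chen and Li (2022) proved that an information criterion based on the joint likelihood selects the number of factors consistently, even when most entries are missing and the missingness is non-uniform. Their proof rests on a sharp bound for the spectral norm of inhomogeneous random matrices and on a singular value inequality for Hadamard products. This paper gives a short, self-contained proof that uses neither. It applies Markov's and Jensen's inequalities to a Gaussian perturbation of the factors of the estimation error. The consistency theorem and the accompanying error bounds are recovered in full, including the explicit leading constant. The argument also removes the sample size condition and replaces the imbalance ratio of the sampling probabilities by its logarithm.
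\end{abstract}

\noindent
Keywords: Generalized latent factor model; Information criteria; Missing data; PAC-Bayesian inequality; Selection consistency

\section{Introduction}

Factor models explain the dependence among many observed variables by a few unobserved ones. Generalized latent factor models \citep{skrondal} do so for responses from an exponential family, and thus cover the logistic models of item response theory as well as Poisson models for counts. When there are many individuals and many variables, the factors can be treated as parameters and estimated by maximizing a joint likelihood \citep{clz19,clz20}.

The number of factors is rarely known in advance. For linear models, \citet{baing} showed how to estimate it by an information criterion. For generalized models, \citet{cl} introduced the joint-likelihood-based information criterion (JIC). Their main result, Theorem~4 of that paper, states that the JIC is consistent. It permits a diverging number of factors, an unbounded set of candidate models, a random penalty, and observation probabilities that are unequal and tend to zero.

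The difficulty is to bound the likelihood ratio over low-rank matrices without losing a logarithm of the dimension. Indeed, for a fully observed $N\times J$ data matrix, the theorem allows the penalty per factor to exceed $\max(N,J)$ by a multiple that diverges arbitrarily slowly. Chen and Li treat the linear and quadratic parts of the log-likelihood separately. They reduce each to the spectral norm of a random matrix, using a theorem of \citet{horn} for the quadratic part. They then symmetrize and truncate these matrices and apply the theorem of \citet{bvh}. Sharp spectral norm bounds also underlie the logarithm-free matrix completion rates of \citet{klopp} and \citet{liuweng}. We know of no earlier proof of the consistency theorem, in its full generality, that avoids such bounds.

This paper gives such a proof. We keep the linear and quadratic parts together, in a function whose exponential has mean at most one. We average this exponential over Gaussian factors and bound the average by Markov's inequality. Jensen's inequality then shows that a large value at any one low-rank matrix would make the average large. Two elementary lemmas are needed, one about a single entry and one about nonnegative weights with known means. No random matrix theory, covering argument, chaining or symmetrization is involved.

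The averaging device is the PAC-Bayesian method \citep{mcallester}. The closest antecedent is Proposition~4.1 of \citet{cg}, where both arguments of a bilinear form receive Gaussian perturbations; see also \citet{zhiv}. \citet{mai} use a prior on the factors of the unknown matrix to analyze a Bayesian estimator for matrix completion under arbitrary sampling, with a logarithmic loss. Here the prior is placed on the factors of the \emph{error}. The cost of moving away from the prior is then a nuclear norm, which the curvature of the likelihood absorbs. This choice, the test function in Lemma~\ref{lem:entry}, and the control of data-dependent perturbation variances by Lemma~\ref{lem:weights} are what we add to the method.

\section{Joint-likelihood-based Information Criterion}

\subsection{Generalized Latent Factor Models}

The setting is that of \citet{cl}. Individual $i\le N$ has a factor vector $F_i\in\mathbb R^K$, and variable $j\le J$ has an intercept $d_j$ and a loading vector $A_j\in\mathbb R^K$. The response $y_{ij}$ has density or mass function
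\[
g(y\mid m_{ij})=\exp\left\{\frac{y\,m_{ij}-b(m_{ij})}{\phi}+c(y,\phi)\right\},\qquad m_{ij}=d_j+A_j^TF_i .
\]
The exponential family is fixed and non-degenerate, and $\phi>0$ is known. The indicator $\omega_{ij}$ equals one if $y_{ij}$ is observed and zero otherwise. All the variables $y_{ij}$ and $\omega_{ij}$ are mutually independent. For a matrix $M=(m_{ij})$, the joint log-likelihood is
\[
l(M)=\sum_{i,j}\omega_{ij}\log g(y_{ij}\mid m_{ij}).
\]

\subsection{Estimator and Information Criterion}

Given a constant $C$, let $\mM_K$ be the set of matrices $(d_j+A_j^TF_i)$ with $F_i,A_j\in\mathbb R^K$ and
\[
1+\|F_i\|^2\le C^2,\qquad d_j^2+\|A_j\|^2\le C^2\qquad\text{for all }i,j.
\]
These sets are compact and increase with $K$. A matrix in $\mM_K$ has rank at most $K+1$, and its entries lie in $[-C^2,C^2]$. Let $\hat M^{(K)}$ maximize $l$ over $\mM_K$, and let $n=\sum_{i,j}\omega_{ij}$. The criterion is
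\[
\JIC(K)=-2\,l(\hat M^{(K)})+v(n,N,J,K),
\]
where $v$ is a penalty. The estimate $\hat K$ minimizes $\JIC(K)$ over $K\le K_{\max}$; it does not matter below whether $K=0$ is a candidate. We write
\[
u(K)=v(n,N,J,K)-v(n,N,J,K-1)
\]
for the increments of the penalty, which may be random.

\section{Theoretical Results}

Let $M^*=(m_{ij}^*)$ be the true matrix and $\sigma_1\ge\sigma_2\ge\cdots$ its singular values. The true number of factors $K^*$ satisfies $1\le K^*\le K_{\max}\le\infty$. Put $L=N\vee J$, $p_{ij}=\Pr(\omega_{ij}=1)$, $p_{\min}=\min_{i,j}p_{ij}>0$ and $n^*=\sum_{i,j}p_{ij}$. With $n^*_{i\cdot}=\sum_jp_{ij}$ and $n^*_{\cdot j}=\sum_ip_{ij}$, define
\[
D=\max_i n^*_{i\cdot}\vee\max_j n^*_{\cdot j},\qquad
\rho=\frac{D}{p_{\min}L},\qquad R=L\log(e\rho).
\]
Chen and Li state their results in terms of $p_{\max}=(\max_i n^*_{i\cdot}/J)\vee(\max_j n^*_{\cdot j}/N)$. Since $p_{\min}L\le D\le p_{\max}L$ and $\log(e\rho)\le\rho$, we have
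\begin{equation}\label{eq:compare}
1\le\rho\le p_{\max}/p_{\min},\qquad R\le D/p_{\min}\le (p_{\max}/p_{\min})L .
\end{equation}
We keep their two standing assumptions.

\begin{assumption}\label{as:b}
The cumulant function $b$ is finite on $[-2C^2,2C^2]$.
\end{assumption}

\begin{assumption}\label{as:true}
The true matrix belongs to $\mM_{K^*}$.
\end{assumption}

By Assumption~\ref{as:b}, the interval $[-C^2,C^2]$ is interior to the natural parameter space, so $b''$ is continuous and positive on it. Let
\[
\delta=\frac12\min_{|m|\le C^2}b''(m),\qquad
\kappa=\max_{|m|\le C^2}b''(m),\qquad
\tau=\delta^{-1}(\phi\kappa)^{1/2}+2C^2 .
\]
Both estimation and selection are governed by one inequality, valid for all $N$ and $J$.

\begin{theorem}\label{thm:lr}
With probability at least $1-4e^{-L/20}$, every $M\in[-C^2,C^2]^{N\times J}$ satisfies
\begin{equation}\label{eq:lr}
\frac{3\phi}{\delta}\{l(M)-l(M^*)\}\le\frac{64}{3}\tau^2R\,\rank(M-M^*)-p_{\min}\|M-M^*\|_F^2 .
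\end{equation}
\end{theorem}

Its first consequence is an error bound.

\begin{theorem}\label{thm:error}
With probability at least $1-4e^{-L/20}$, simultaneously for all $K\ge K^*$,
\begin{equation}\label{eq:error}
\|\hat M^{(K)}-M^*\|_F\le 8\tau\,(KR/p_{\min})^{1/2}\le 8\tau\,p_{\min}^{-1}(KD)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}\label{rmk:error}
Theorem~\ref{thm:error} contains Theorems~1 and~2 of \citet{cl}, which hold with probability at least $1-(n^*)^{-1}-2(N+J)^{-1}$ and concern $K^*\le K\le K_{\max}$. For $n^*\ge6$, their Theorem~2 bounds the error by
\begin{equation}\label{eq:clbound}
p_{\min}^{-1}K_{\max}^{1/2}\big\{\kappa_1D^{1/2}+c_0(\kappa_2\log n^*+2C^2)\log^{1/2}(N+J)\big\}.
\end{equation}
Here $c_0$ is universal, $\kappa_2>0$ depends on the model, and $\kappa_1$ is $8\tau$ with $\kappa$ replaced by $\sup_{|m|\le2C^2}b''(m)$. Thus \eqref{eq:error} is at most the first term of \eqref{eq:clbound}. Moreover, \eqref{eq:compare}, \eqref{eq:error} and $n^*\le p_{\max}NJ$ give
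\begin{equation}\label{eq:scaled}
(NJ)^{-1/2}\|\hat M^{(K)}-M^*\|_F\le 8\tau\,(p_{\max}/p_{\min})\,(KL/n^*)^{1/2},
\end{equation}
which is the bound in their Theorem~1. If $L\ge200$, our failure probability is smaller than theirs, because $4e^{-L/20}\le1/L$. If $L<200$, the deterministic bound $\|\hat M^{(K)}-M^*\|_F\le2C^2(NJ)^{1/2}$ already gives \eqref{eq:clbound} with $c_0=250$, and \eqref{eq:scaled} with $15$ in place of $8$.
\end{remark}

The second consequence is selection consistency.

\begin{theorem}\label{thm:select}
Let $N,J\to\infty$ with $C=O(1)$ and $K^*R=o(p_{\min}\sigma_{K^*+1}^2)$. Let $\xi_{N,J}$ be a possibly random sequence that tends to infinity in probability. Suppose that, with probability tending to one,
\begin{equation}\label{eq:cases}
u(K)\ \begin{cases}
\le\xi_{N,J}^{-1}\,p_{\min}\sigma_{K+1}^2, & 1\le K\le K^*,\\
\ge\xi_{N,J}\,(K^*+1)R, & K=K^*+1,\\
\ge\xi_{N,J}\,R, & K^*+2\le K\le K_{\max}.
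\end{cases}
\end{equation}
Then $\Pr(\hat K=K^*)\to1$. The case $K_{\max}=\infty$ is included.
\end{theorem}

\begin{remark}
Theorem~4 of \citet{cl} is this statement with $R$ replaced throughout by $(p_{\max}/p_{\min})L$, and with the further hypothesis
\begin{equation}\label{eq:samplesize}
(N\wedge J)\log(N+J)=O\{n^*/(\log n^*)^2\}.
\end{equation}
By \eqref{eq:compare}, their hypotheses imply ours. Hence Theorem~\ref{thm:select} proves their theorem at full strength. It also shows that \eqref{eq:samplesize} can be dropped and that the factor $p_{\max}/p_{\min}$ can be lowered to $\log(ep_{\max}/p_{\min})$.
\end{remark}

The following special case contains their Theorem~3 and their Corollaries~1 and~2.

\begin{corollary}\label{cor}
Let $N,J\to\infty$ with $C$, $p_{\min}^{-1}$ and $K^*$ bounded. If $\inf_Ku(K)/L\to\infty$ and $\max_{K\le K^*}u(K)/\sigma^2_{K^*+1}\to0$ in probability, then $\Pr(\hat K=K^*)\to1$. In particular, the penalty $v(n,N,J,K)=KL\log(n/L)$ is consistent whenever $L\log(N\wedge J)=o(\sigma^2_{K^*+1})$.
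\end{corollary}

\section{Further Discussion}

A spectral norm bound is more than the problem requires, because it must control the noise in every direction, including directions supported on one unusually well observed row. For example, take $N=J$ and $p_{ij}=p$ with $Np=\log\log N$. With high probability, some row has far more than $Np$ observed entries. The spectral norm of $(\omega_{ij}-p)$ is then of larger order than $(Np)^{1/2}$, whereas Theorem~\ref{thm:lr} still holds with $R=N$. In our proof, such rows enter only through the logarithms in Lemma~\ref{lem:weights}.

Theorem~\ref{thm:lr} uses only the rank and the size of the entries. It therefore applies to other bounded low-rank parameterizations, such as those with row intercepts. The minimax lower bound of \citet{cl} is a separate result, which we neither use nor reprove. We have not determined whether the factor $\log(e\rho)$ is necessary.

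\appendix
\bigskip
\noindent{\Large Appendix}

\section{Proof of Theoretical Results}

\subsection{Proof of Theorems~\ref{thm:lr} and~\ref{thm:error}}

We state two lemmas here and prove them in Appendix~\ref{app:lemmas}. Rescale the error and the noise by setting
\[
T=(t_{ij})=\frac{M-M^*}{\tau},\qquad x_{ij}=\frac{y_{ij}-b'(m^*_{ij})}{\delta\tau}.
\]
If $|m_{ij}|\le C^2$, then $t_{ij}$ lies in the interval $I_{ij}=\{t:|m^*_{ij}+\tau t|\le C^2\}$. We have $0\in I_{ij}\subset[-1,1]$, since $\tau\ge2C^2$. For all real $t$ and all real matrices $T$, define
\[
\psi_{ij}(t)=\omega_{ij}\Big\{x_{ij}t-t^2-\frac12x_{ij}^2\dist(t,I_{ij})^2\Big\}+p_{ij}\big(1-e^{-t^2/2}\big),
\qquad \Psi(T)=\sum_{i,j}\psi_{ij}(t_{ij}).
\]
The distance term vanishes on $I_{ij}$. It serves to keep the exponential moment under control when a perturbation leaves this interval.

Let $M\in[-C^2,C^2]^{N\times J}$. Taylor's formula and $b''\ge2\delta$ give $\phi\{l(M)-l(M^*)\}\le\delta\tau^2\sum_{i,j}\omega_{ij}(x_{ij}t_{ij}-t_{ij}^2)$. Also, $1-e^{-t^2/2}\ge t^2/2-t^4/8\ge3t^2/8$ for $|t|\le1$. Therefore
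\begin{equation}\label{eq:reduce}
\frac{\phi}{\delta\tau^2}\{l(M)-l(M^*)\}\le\Psi(T)-\frac38\,p_{\min}\|T\|_F^2 ,
\end{equation}
and it remains to bound $\Psi(T)$.

\begin{lemma}\label{lem:entry}
For every real $t$, $E\exp\{\psi_{ij}(t)\}\le1$. The derivative $\psi'_{ij}$ is Lipschitz with constant $w_{ij}=\omega_{ij}(2+x_{ij}^2)+p_{ij}$, and $E(w_{ij})\le4p_{ij}$.
\end{lemma}

\begin{lemma}\label{lem:weights}
With probability at least $1-e^{-L/20}$, for all $\lambda_1,\dots,\lambda_N\ge0$,
\[
\sum_j\log\Big(1+\sum_i\lambda_iw_{ij}\Big)\le8D\sum_i\lambda_i+\frac34L .
\]
The same statement holds with rows and columns exchanged.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Put $\mu=(p_{\min}L/24)^{1/2}$ and $\nu=8D/\mu$, so that $\nu/\mu=192\rho$. Let $q=e^{-L/20}$. We may assume $q\le1/4$, as the claim is otherwise empty.

\medskip\noindent\emph{Step 1: the event.}
For $r\ge1$, let $\pi_r$ be the law of a pair $(\tilde U,\tilde V)\in\mathbb R^{N\times r}\times\mathbb R^{J\times r}$ whose entries are independent, centered Gaussian variables of variance $1/\mu$. Define
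\[
S_r=\int\exp\{\Psi(\tilde U\tilde V^T)\}\,d\pi_r .
\]
Lemma~\ref{lem:entry}, independence and Fubini's theorem give $E(S_r)\le1$. By Markov's inequality, $\Pr(\log S_r>rL/20)\le q^r$, and $\sum_{r\ge1}q^r\le2q$. Thus, with probability at least $1-4q$, we have $\log S_r\le rL/20$ for all $r$, and both conclusions of Lemma~\ref{lem:weights} hold. Fix data in this event. The rest of the proof is deterministic.

\medskip\noindent\emph{Step 2: perturbing the factors.}
Let $T$ have rank $r\ge1$; the case $T=0$ is trivial. By the singular value decomposition, $T=UV^T$, where $U$ and $V$ have $r$ columns and
\[
\|U\|_F^2=\|V\|_F^2=\|T\|_*\le r^{1/2}\|T\|_F .
\]
Here $\|T\|_*$ is the sum of the singular values. Write $U_i,V_j\in\mathbb R^r$ for the rows, and set
\[
\zeta_i=\frac{\|U_i\|^2}{r}+\frac1\nu,\quad
\eta_j=\frac{\|V_j\|^2}{r}+\frac1\nu,\quad
\alpha_i=\nu+\sum_jw_{ij}\eta_j,\quad
\beta_j=\nu+\sum_iw_{ij}\zeta_i .
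\]
Let $Q$ be the law under which the rows $\tilde U_i\sim\mathcal N(U_i,\alpha_i^{-1}\mathrm{Id})$ and $\tilde V_j\sim\mathcal N(V_j,\beta_j^{-1}\mathrm{Id})$ are independent. Under $Q$, the entry $\tilde U_i^T\tilde V_j$ has mean $t_{ij}$ and variance
\[
\frac{\|V_j\|^2}{\alpha_i}+\frac{\|U_i\|^2}{\beta_j}+\frac{r}{\alpha_i\beta_j}
\le r\Big(\frac{\eta_j}{\alpha_i}+\frac{\zeta_i}{\beta_j}\Big),
\]
where we used $\alpha_i\ge\nu$. By Lemma~\ref{lem:entry}, $\psi_{ij}(t+h)\ge\psi_{ij}(t)+\psi_{ij}'(t)h-w_{ij}h^2/2$. Taking expectations under $Q$ and summing over the entries gives
\begin{equation}\label{eq:smooth}
\begin{split}
\Psi(T)-E_Q\Psi(\tilde U\tilde V^T)
&\le\frac r2\sum_{i,j}w_{ij}\Big(\frac{\eta_j}{\alpha_i}+\frac{\zeta_i}{\beta_j}\Big)\\
&=\frac r2\sum_i\Big(1-\frac{\nu}{\alpha_i}\Big)+\frac r2\sum_j\Big(1-\frac{\nu}{\beta_j}\Big).
\end{split}
\end{equation}
On the other hand, $S_r=E_Q(e^{\Psi}\,d\pi_r/dQ)$. Jensen's inequality and the formula for the Kullback--Leibler divergence between Gaussian laws give
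\begin{equation}\label{eq:jensen}
\begin{split}
&E_Q\Psi(\tilde U\tilde V^T)-\log S_r\le E_Q\log\frac{dQ}{d\pi_r}\\
&\qquad=\mu\|T\|_*+\frac r2\sum_i\Big(\log\frac{\alpha_i}{\mu}-1+\frac{\mu}{\alpha_i}\Big)
+\frac r2\sum_j\Big(\log\frac{\beta_j}{\mu}-1+\frac{\mu}{\beta_j}\Big).
\end{split}
\end{equation}
Adding \eqref{eq:smooth} and \eqref{eq:jensen}, and using $\mu\le\nu$, we obtain
\begin{equation}\label{eq:key}
\Psi(T)\le\frac{rL}{20}+\mu\|T\|_*+\frac r2\sum_i\log\frac{\alpha_i}{\mu}+\frac r2\sum_j\log\frac{\beta_j}{\mu}.
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
Apply Lemma~\ref{lem:weights} with $\lambda_i=\zeta_i/\nu$. Since $8D/\nu=\mu$ and $\mu\sum_i\zeta_i\le\mu\|T\|_*/r+L/192$,
\[
\sum_j\log\frac{\beta_j}{\mu}\le J\log(192\rho)+\mu\sum_i\zeta_i+\frac34L
\le\frac{\mu\|T\|_*}{r}+L(6.02+\log\rho).
\]
The sum over $i$ in \eqref{eq:key} has the same bound. As $2\mu\|T\|_*\le2\mu r^{1/2}\|T\|_F\le\mu^2\|T\|_F^2/L+rL$, it follows that
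\[
\Psi(T)\le\frac{p_{\min}}{24}\|T\|_F^2+rL(7.07+\log\rho)\le\frac{p_{\min}}{24}\|T\|_F^2+\frac{64}{9}\,rR .
\]
Substitute this in \eqref{eq:reduce}, note that $3/8-1/24=1/3$, and multiply by $3\tau^2$. This is \eqref{eq:lr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The intercept parts of $\hat M^{(K)}$ and $M^*$ differ by a matrix of rank at most one. Hence, for every $K$,
\begin{equation}\label{eq:rank}
\rank(\hat M^{(K)}-M^*)\le K+K^*+1 .
\end{equation}
If $K\ge K^*$, this is at most $3K$, and $l(\hat M^{(K)})\ge l(M^*)$ because $M^*\in\mM_K$. So \eqref{eq:lr} gives $p_{\min}\|\hat M^{(K)}-M^*\|_F^2\le64\tau^2KR$. The second inequality in \eqref{eq:error} follows from \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select} and Corollary~\ref{cor}}

Once Theorem~\ref{thm:lr} is available, we compare the candidate models in the same way as \citet{cl}.

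\begin{proof}[Proof of Theorem~\ref{thm:select}]
Put $c_1=2\delta/(3\phi)$ and $c_2=64\tau^2c_1/3$. Both $1/c_1$ and $c_2$ stay bounded. Indeed, if $\bar C<\infty$ is the supremum of $C$ along the sequence, then $b$ is finite on $(-2\bar C^2,2\bar C^2)$, so $b''$ is continuous and positive on $[-\bar C^2,\bar C^2]$. Write $\xi=\xi_{N,J}$. With probability tending to one, \eqref{eq:lr} and \eqref{eq:cases} hold together with
\[
\xi>2c_2\vee(2/c_1),\qquad 4c_2K^*R<c_1p_{\min}\sigma^2_{K^*+1}.
\]
We work on this event. From $l(\hat M^{(K^*)})\ge l(M^*)$, \eqref{eq:lr} and \eqref{eq:rank}, every $K$ satisfies
\begin{equation}\label{eq:jic}
\begin{split}
\JIC(K)-\JIC(K^*)\ge{}&c_1p_{\min}\|\hat M^{(K)}-M^*\|_F^2-c_2(K+K^*+1)R\\
&+v(n,N,J,K)-v(n,N,J,K^*).
\end{split}
\end{equation}

If $K^*<K\le K_{\max}$, the difference of penalties is $\sum_{k=K^*+1}^Ku(k)\ge\xi KR$. Since $K+K^*+1\le2K$, the right side of \eqref{eq:jic} is at least $(\xi-2c_2)KR>0$.

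If $K<K^*$, let $s=\sum_{k=K+1}^{K^*}\sigma_{k+1}^2\ge\sigma^2_{K^*+1}$. A matrix of rank at most $K+1$ has squared Frobenius distance at least $\sum_{k>K+1}\sigma_k^2=s$ from $M^*$ \citep{eckart}. The difference of penalties is $-\sum_{k=K+1}^{K^*}u(k)\ge-\xi^{-1}p_{\min}s$. So the right side of \eqref{eq:jic} is at least
\[
(c_1-\xi^{-1})p_{\min}s-2c_2K^*R\ge\frac{c_1}{2}p_{\min}\sigma^2_{K^*+1}-2c_2K^*R>0 .
\]
Thus $K^*$ is the unique minimizer of the criterion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $R\le L/p_{\min}=O(L)$, and the two conditions on $u$ force $L=o(\sigma^2_{K^*+1})$. Theorem~\ref{thm:select} therefore applies with
\[
\xi_{N,J}=\frac{\inf_Ku(K)}{(K^*+1)R}\wedge\frac{p_{\min}\sigma^2_{K^*+1}}{\max_{K\le K^*}u(K)} .
\]
For the last claim, $u(K)=L\log(n/L)\le L\log(N\wedge J)$. The variance of $n$ is at most its mean $n^*\ge p_{\min}NJ$. By Chebyshev's inequality, $n/L\ge p_{\min}(N\wedge J)/2$ with probability tending to one. Hence $u(K)/L\to\infty$ in probability.
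\end{proof}

\section{Proof of Supporting Lemmas}\label{app:lemmas}

We use the inequality
\begin{equation}\label{eq:elementary}
e^{z-z^2/2}\le1+z+z^2/2,\qquad z\in\mathbb R .
\end{equation}
It follows from $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4\ge1$ and $0<1-z+z^2/2\le e^{-z+z^2/2}$. Bounds of this kind are familiar from \citet{bercu} and \citet{catoni}. Compensating a tempered likelihood ratio so that its mean stays below one, as the last term of $\psi_{ij}$ does, is also a standard device \citep{zhang}.

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
Drop the subscripts and put $\theta=\phi/(\delta\tau)$. The cumulant generating function of $x$ is
\[
\Lambda(t)=\phi^{-1}\{b(m^*+\theta t)-b(m^*)-b'(m^*)\theta t\}.
\]
Since $\delta\tau^2\ge\phi\kappa/\delta\ge\phi$, we have $\theta\le\tau$. For $t\in I$, the point $m^*+\theta t$ thus lies between $m^*$ and $m^*+\tau t$, and so in $[-C^2,C^2]$. Consequently,
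\begin{equation}\label{eq:cgf}
\Lambda(0)=\Lambda'(0)=0,\qquad 0\le\Lambda''\le\phi\kappa/(\delta\tau)^2\le1\quad\text{on }I .
\end{equation}

Now let $t$ be any real number, and write $t=t_0+h$, where $t_0$ is the point of $I$ nearest to $t$. As $0\in I$, we have $t_0h\ge0$. By \eqref{eq:cgf}, $\Lambda(t_0)\le t_0^2/2$ and $0\le\Lambda'(t_0)h\le t_0h$. Using \eqref{eq:elementary}, and evaluating $\Lambda$ and its derivatives at $t_0$, we find
\begin{align*}
E\exp(xt-x^2h^2/2)&\le E\{e^{xt_0}(1+xh+x^2h^2/2)\}\\
&=e^{\Lambda}\{1+\Lambda'h+(\Lambda'h)^2/2+\Lambda''h^2/2\}\\
&\le\exp(\Lambda+\Lambda'h+\Lambda''h^2/2)\le e^{t^2/2}.
\end{align*}
The second inequality holds because $\Lambda'h$ and $\Lambda''h^2$ are nonnegative. With $a=p(1-e^{-t^2/2})$, averaging over $\omega$ gives
\[
E\,e^{\psi(t)}\le\big(1-p+pe^{-t^2/2}\big)e^{a}=(1-a)e^a\le1 .
\]

Finally, $\psi'(t)=\omega(x-2t-x^2h)+pte^{-t^2/2}$. Both $h$ and $te^{-t^2/2}$ are $1$-Lipschitz functions of $t$, so $\psi'$ is $w$-Lipschitz. Since $E(x^2)=\Lambda''(0)\le1$, we have $E(w)\le4p$.
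\end{proof}

The second lemma is proved by the method of mixtures \citep{robbins}.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For each row $i$, let
\[
H_i(\lambda)=\prod_j(1+\lambda w_{ij}),\qquad Z_i=8D\int_0^\infty H_i(\lambda)e^{-8D\lambda}\,d\lambda .
\]
The $w_{ij}$ are independent and $\sum_jE(w_{ij})\le4D$. Hence $E\{H_i(\lambda)\}\le e^{4D\lambda}$ and $E(Z_i)\le2$. The $Z_i$ are independent too. By Markov's inequality for their product, with probability at least $1-e^{-L/20}$,
\[
\sum_i\log Z_i\le N\log2+L/20\le3L/4 .
\]
Because $H_i$ is increasing, restricting the integral to $[\lambda_i,\infty)$ gives $Z_i\ge H_i(\lambda_i)e^{-8D\lambda_i}$ for every $\lambda_i\ge0$. Also, $1+\sum_i\lambda_iw_{ij}\le\prod_i(1+\lambda_iw_{ij})$. Therefore
\[
\sum_j\log\Big(1+\sum_i\lambda_iw_{ij}\Big)\le\sum_i\log H_i(\lambda_i)\le8D\sum_i\lambda_i+\sum_i\log Z_i ,
\]
which proves the claim. The proof for columns is the same.
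\end{proof}

\end{document}
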